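\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SB}{\mathrm{SB}}

\title{Virtual Costs for Scheduling without Payments\\ Beyond Identical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ machines cannot be paid but are bound by their declarations, the best worst-case ratio of a truthful scheduling mechanism for social cost is $\frac{n+1}{2}$. Gao and Zhang (2022) computed the limiting average-case ratios of two such mechanisms on identically distributed machines. They asked what the best mechanism can achieve, and what happens when machines differ or are correlated. We study these questions for a designer who knows the distribution of costs and minimizes expected social cost.

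For one task, we multiply each report by independent uniform noise and select the machine with the least \emph{virtual cost}, the harmonic mean of its distribution above the noisy report. This rule is truthful. For every $n$ and all independent distributions, with no regularity assumption, it is within a factor $3.15$ of the best truthful mechanism. If correlation changes virtual costs by a factor of at most $\kappa$, the guarantee is $O(\kappa\log 2\kappa)$.

For $m\ge2$ tasks, scheduling the tasks separately can lose a factor $\Omega(m)$. When all costs are independent and each machine has its own distribution, common to all tasks, we give a truthful mechanism within $O(\log^2 m)$ of the best one, for every $n$. We also show that Bayesian truthfulness can be $\Omega(n)$ times cheaper than dominant-strategy truthfulness, even for one task and i.i.d.\ costs.
\end{abstract}

\section{Introduction}

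Algorithmic mechanism design studies optimization when the input is held by agents with a stake in the output \cite{NR}. In Koutsoupias's model of scheduling \cite{K}, the agents are machines that want to work as little as possible, and no payments are available. The designer's only leverage is that a machine must run a task for at least the time it declared.

Worst-case analysis gives a complete but discouraging answer for social cost. Koutsoupias's mechanism K has ratio $\frac{n+1}{2}$, and no truthful mechanism does better. Average-case analysis is more hopeful. If the costs of each task are i.i.d.\ across machines and bounded away from zero, the ratios of K and of the proportional mechanism P tend to the same constant \cite{Z,GZ}.

These results evaluate two fixed mechanisms. They do not tell a designer which mechanism to use for a given distribution. Gao and Zhang \cite{GZ} therefore asked for average-case lower bounds, for better mechanisms, and for results on non-identical and correlated costs. They expected the answers to the first two questions to depend on the distribution, noting that an analysis covering all distributions is rare.

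For a single task we give such an analysis, up to a constant factor. Each distribution enters through one explicit function, which plays the role of Myerson's virtual value. The single-task theorem then serves as a tool for many tasks.

\subsection{Our contribution}

Our benchmark $\SB(D)$, the second-best cost, is the least expected social cost of any truthful mechanism designed for the distribution $D$.
\begin{itemize}
\item For one task and independent costs $t_i$, let $\gamma_i(x)=1/\E[1/t_i\mid t_i\ge x]$, and let the $Z_i$ be independent and uniform on $(0,1)$. Theorem~\ref{th:main} shows that
\[
\tfrac1{3.15}\,\E\big[\min_i\gamma_i(Z_it_i)\big]\le \SB(D)\le \E\big[\min_i\gamma_i(Z_it_i)\big],
\]
and a simple mechanism V attains the upper bound. Furthermore:
\begin{itemize}
\item On i.i.d.\ machines V equals K. So K is within $3.15$ of optimal for every i.i.d.\ distribution and every $n$.
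\item Under $\kappa$-correlation, defined in \eqref{eq:corr}, the factor is $O(\kappa\log2\kappa)$.
\item With finitely many distributions that have finite means, are bounded away from zero, and are each shared by a growing number of machines, V attains exactly the best limiting average-case ratio (Theorem~\ref{th:limit}).
\item Bayesian truthful mechanisms can beat $\SB(D)$ by a factor $n/13$ (Theorem~\ref{th:bic}). Hence our lower bound cannot come from the usual relaxation to Bayesian incentives.
\end{itemize}
\item For $m\ge2$ tasks with independent costs and machine-specific distributions, a mechanism with rising budgets costs $O(\log^2m)\,\SB(D)$ (Theorem~\ref{th:many}). If the tasks also have arbitrary known sizes, the factor is $O(\log^3m)$ (Corollary~\ref{cor:sizes}). Treating tasks separately can lose $\Omega(m)$.
\end{itemize}
Except in Theorem~\ref{th:limit}, we compare expected costs rather than the expected ratios used in \cite{GZ}. When every machine--task pair has an unrelated distribution, our guarantee is only $3.15m$.

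\subsection{Related work}

Approximate mechanism design without money was put forward by Procaccia and Tennenholtz \cite{PT}. For the model of \cite{K}, Zhang \cite{Z} bounded the average-case ratio of K on one task. Gao and Zhang \cite{GZ} found its limit and wrote K's probabilities as single integrals. Our starting point is to read those integrals as the outcome of a contest between noisy reports. Neither paper bounds the average-case cost of arbitrary truthful mechanisms.

Giannakopoulos, Koutsoupias and Kyropoulou \cite{GKK} proved that the LP mechanism, which gives all machines the least possible common load, is truthful. Our multi-task mechanism replaces the common load by a path of unequal budgets, as in monotone path bargaining solutions \cite{TM}. Its truthfulness proof follows theirs. Our contribution there is the choice of path and the comparison with all truthful mechanisms. Bayesian scheduling with payments is studied, for makespan, in \cite{CHMS,GK,DW}.

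Virtual values are due to Myerson \cite{My}, and Hartline and Roughgarden \cite{HR} adapted them to money burning. In standard one-dimensional settings with payments and independent types, Bayesian and dominant-strategy implementation are equivalent \cite{MV,GGKMS}. Theorem~\ref{th:bic} shows that this fails here.

There is also a link to differential privacy. With scores $-\ln t_i$, mechanism P is the exponential mechanism and K is report-noisy-max with exponential noise. The latter equals the permute-and-flip mechanism \cite{Ding}. McKenna and Sheldon \cite{MS} proved that, for a large enough privacy parameter, permute-and-flip is optimal on average over a lattice of scores among symmetric, shift-invariant, monotone rules. The idea of fixed noise followed by a prior-dependent decision appears in the work of Ghosh, Roughgarden and Sundararajan \cite{GRS} on a single counting query.

\section{Preliminaries}

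Machine $i\in[n]$ needs time $t_i^j\in(0,\infty)$ for task $j\in[m]$. We write $\bt_i$ for the costs of machine $i$ and $\bt^j$ for the costs of task $j$, and we omit $j$ when $m=1$. A mechanism is a measurable map from reports $\tilde\bt$ to probabilities $p_i^j$ with $\sum_ip_i^j=1$. Machine $i$ incurs the cost $\sum_jp_i^j(\tilde\bt)\max(t_i^j,\tilde t_i^j)$. The mechanism is \emph{truthful} if reporting $\bt_i$ minimizes this cost, whatever the others report.

The \emph{load} of machine $i$ is $U_i(\bt)=\sum_jp_i^j(\bt)t_i^j$, and the social cost is $SC_M(\bt)=\sum_iU_i(\bt)$. Ignoring incentives, the optimum is $SC_{OPT}(\bt)=\sum_j\min_it_i^j$. For $\bt\sim D$ we define
\[
\cost_D(M)=\E[SC_M(\bt)],\qquad \SB(D)=\inf_{M\text{ truthful}}\cost_D(M),\qquad r_{\rm average}(M)=\E\left[\frac{SC_M(\bt)}{SC_{OPT}(\bt)}\right].
\]
If $D$ is a point mass, a mechanism that ignores the reports achieves $SC_{OPT}$. By the lower bound of \cite{K}, no truthful mechanism chosen independently of $D$ can therefore guarantee a factor below $\frac{n+1}{2}$ against $\SB(D)$. Some knowledge of $D$ is necessary for our results.

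We use two facts throughout. First, a machine with costs $\bt_i$ that reports $\bt_i'\ge\bt_i$ incurs exactly $U_i(\bt_i',\bt_{-i})$. So in a truthful mechanism,
\begin{equation}\label{eq:mono}
U_i(\bt_i,\bt_{-i})\text{ is nondecreasing in every coordinate of }\bt_i .
\end{equation}
The second fact is \emph{Harris's inequality} \cite{H}. If $f,h\ge0$ are functions of finitely many independent real variables, with $f$ nondecreasing and $h$ nonincreasing in each, then $\E[fh]\le\E[f]\,\E[h]$. For one variable this is Chebyshev's association inequality.

\medskip\noindent\textbf{Mechanism K} (in the form given in \cite{GZ}). For one task,
\[
p_k=\frac1{t_k}\int_0^{\min_it_i}\prod_{i\ne k}\Big(1-\frac{x}{t_i}\Big)dx .
\]
This is the probability that $Z_kt_k$ is the smallest of the numbers $Z_it_i$, where the $Z_i$ are independent and uniform on $(0,1)$.

\section{A Single Task}

For a distribution $F$ on $(0,\infty)$ and $x>0$, define the \emph{virtual cost}
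\[
\gamma_F(x)=\frac{\Pr[t\ge x]}{\E[t^{-1}\one\{t\ge x\}]},\qquad t\sim F,
\]
with $\gamma_F(x)=x$ if $\Pr[t\ge x]=0$. Removing the smallest values cannot decrease a harmonic mean, so $\gamma_F$ is nondecreasing. In particular, it never needs ironing.

Let $g_1,\dots,g_n:(0,\infty)\to(0,\infty)$ be nondecreasing and let $\kappa\ge1$. We call $D$ \emph{$\kappa$-correlated with indices $g_i$} if, for each $i$, almost every $\bt_{-i}$ and all $x>0$,
\begin{equation}\label{eq:corr}
g_i(x)\,\E[t_i^{-1}\one\{t_i\ge x\}\mid\bt_{-i}]\ \le\ \Pr[t_i\ge x\mid\bt_{-i}]\ \le\ \kappa\, g_i(x)\,\E[t_i^{-1}\one\{t_i\ge x\}\mid\bt_{-i}].
\end{equation}
In words, the virtual cost of machine $i$ given the other costs stays between $g_i$ and $\kappa g_i$. Independent costs $t_i\sim F_i$ satisfy this with $\kappa=1$ and $g_i=\gamma_{F_i}$, and we always use these indices in the independent case.

\medskip\noindent\textbf{Mechanism V.} Draw independent $Z_i$ uniformly from $(0,1)$ and put $X_i=Z_i\tilde t_i$. Give the task to the machine whose \emph{key} $(g_i(X_i),X_i,i)$ is lexicographically smallest.

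\medskip
Write $\Gamma=\min_ig_i(X_i)$ under truthful reports. Let $c_i\in[0,\infty]$ be the supremum of the values of $X_i$ with which machine $i$ would win, where $\sup\emptyset=0$. This threshold depends only on the other machines' reports and noise. We write $\E_i$ for expectation conditional on $(\bt_{-i},Z_{-i})$.

First, we check incentives and compute the cost of V.

\begin{lemma}\label{lem:V}
Mechanism V is truthful, and $\cost_D(V)=\sum_i\E[\min(t_i,c_i)]$. Under \eqref{eq:corr}, we have $\E[\Gamma]\le\cost_D(V)\le\kappa\,\E[\Gamma]$.
\end{lemma}
\begin{proof}
Keys increase with $X_i$. So, given $c_i$, the report $\tilde t_i$ costs machine $i$
\[
\max(t_i,\tilde t_i)\min(1,c_i/\tilde t_i)\ge\min(t_i,c_i),
\]
with equality at $\tilde t_i=t_i$. This proves the first two claims.

Given $t_i$, the variable $X_i$ has density $t_i^{-1}\one\{t_i\ge x\}$. Thus for measurable $f\ge0$,
\begin{equation}\label{eq:density}
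\E_i[f(t_i,X_i)]=\int_0^\infty\E_i\big[f(t_i,x)\,t_i^{-1}\one\{t_i\ge x\}\big]dx .
\end{equation}
Let $d\in[0,\infty]$ be determined by $(\bt_{-i},Z_{-i})$. Integrating \eqref{eq:corr} over $x\in(0,d)$ gives
\begin{equation}\label{eq:identity}
\E_i[g_i(X_i)\one\{X_i<d\}]\le\E_i[\min(t_i,d)]\le\kappa\,\E_i[g_i(X_i)\one\{X_i<d\}].
\end{equation}
Take $d=c_i$ and sum over $i$.
\end{proof}

Next, we bound the cost of an arbitrary competitor from below. We price every share of the task that it hands out at $\Gamma$. Machines that lose in V pay for their shares out of their own expected loads. The winner's share is paid for by a multiple of the competitor's cost plus a small part of the cost of V, which can then be absorbed. The proof uses only the monotonicity \eqref{eq:mono}, and we state the lemma in the generality needed for multiple tasks.

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:corr}. Let the functions $p_i(\bt)\ge0$ sum to one, and let $W_i(\bt)\ge p_i(\bt)t_i$ be nondecreasing in $t_i$. Then
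\[
\cost_D(V)\le\tfrac{3\kappa}{2}(1+\ln3\kappa)\sum_i\E[W_i].
\]
\end{lemma}
\begin{proof}
Apply Chebyshev's inequality conditionally on $t_i\ge x$, and then \eqref{eq:corr}. For every nondecreasing $f\ge0$ and every $x>0$, this gives
\begin{equation}\label{eq:cheb}
g_i(x)\,\E_i\big[f(t_i)\,t_i^{-1}\one\{t_i\ge x\}\big]\le\E_i\big[f(t_i)\one\{t_i\ge x\}\big].
\end{equation}

To keep the relevant quantities finite, fix $T>0$ and put
\[
\Gamma_T=\min(\Gamma,T),\qquad d_i=\min\big(c_i,\ \sup\{x:g_i(x)\le T\}\big),\qquad G_T=\sum_i\E[\min(t_i,d_i)].
\]
If $X_i<d_i$, then $i$ wins and $\Gamma_T=g_i(X_i)$. These events are disjoint, so \eqref{eq:identity} yields
\begin{equation}\label{eq:GT}
G_T\le\kappa\,\E[\Gamma_T]=\kappa\sum_i\E[p_i\Gamma_T]<\infty .
\end{equation}
We split each term $\E[p_i\Gamma_T]$ into two parts.

\emph{The part $X_i\ge d_i$.} Here $t_i>d_i$. The quantity $\theta_i=\min(T,\min_{k\ne i}g_k(X_k))$ is at least $\Gamma_T$ and is determined by $(\bt_{-i},Z_{-i})$. Also $g_i(x)\ge\theta_i$ for every $x>d_i$. By \eqref{eq:cheb} with $f=W_i$,
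\begin{equation}\label{eq:loser}
\E_i[p_i\Gamma_T\one\{X_i\ge d_i\}]\le\lim_{x\downarrow d_i}\theta_i\,\E_i\big[W_it_i^{-1}\one\{t_i\ge x\}\big]\le\E_i[W_i].
\end{equation}
If $d_i=\infty$, this part is zero.

\emph{The part $X_i<d_i$.} When $t_i\ge x$ we have $p_i\le\min(1,W_i/x)$, and this bound is nondecreasing in $t_i$. By \eqref{eq:density} and \eqref{eq:cheb},
\begin{align*}
\E_i[p_i\Gamma_T\one\{X_i<d_i\}]&\le\int_0^{d_i}g_i(x)\,\E_i\big[\min(1,W_i/x)\,t_i^{-1}\one\{t_i\ge x\}\big]dx\\
&\le\E_i\left[\int_0^{\min(t_i,d_i)}\min(1,W_i/x)\,dx\right].
\end{align*}
For $\beta>1$ and $W\ge0$ we have $\int_0^\infty\big(\min(1,W/x)-1/\beta\big)_+dx=W\ln\beta$. Hence
\begin{equation}\label{eq:winner}
\E_i[p_i\Gamma_T\one\{X_i<d_i\}]\le\tfrac1\beta\,\E_i[\min(t_i,d_i)]+(\ln\beta)\,\E_i[W_i].
\end{equation}

Combining \eqref{eq:GT}, \eqref{eq:loser} and \eqref{eq:winner}, we obtain
\[
\frac{G_T}{\kappa}\le\frac{G_T}{\beta}+(1+\ln\beta)\sum_i\E[W_i].
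\]
Take $\beta=3\kappa$ and rearrange. As $T\to\infty$ we have $d_i\uparrow c_i$, so $G_T\uparrow\cost_D(V)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider one task and any number of machines. If $D$ is $\kappa$-correlated with indices $g_i$, then V is truthful and
\[
\cost_D(V)\le\tfrac{3\kappa}{2}(1+\ln3\kappa)\,\SB(D).
\]
In particular, for arbitrary independent costs $t_i\sim F_i$,
\[
\SB(D)\le\cost_D(V)=\E\big[\min_i\gamma_{F_i}(Z_it_i)\big]\le3.15\,\SB(D).
\]
If the costs are i.i.d., the same holds for mechanism K.
\end{theorem}
\begin{proof}
By \eqref{eq:mono}, Lemma~\ref{lem:lower} applies to every truthful mechanism with $W_i=U_i$. For $\kappa=1$, use Lemma~\ref{lem:V} and $\frac32(1+\ln3)<3.15$. If all $g_i$ coincide, V selects the smallest $X_i$, which is mechanism K.
\end{proof}

\subsection{Interpreting the virtual cost}

\textbf{Pareto distribution.} If $\Pr[t_i>x]=(\tau_i/x)^{\alpha_i}$ for $x\ge\tau_i$, then
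\[
\gamma_{F_i}(x)=(1+1/\alpha_i)\max(x,\tau_i).
\]
So V raises each noisy report to the machine's minimum cost and adds a markup for a heavy tail.

Now let the tail indices $\alpha_i\ge\alpha_0>0$ be hidden and arbitrarily correlated, with the costs independent given these indices. Condition \eqref{eq:corr} is preserved by mixtures, so it holds with $g_i(x)=\max(x,\tau_i)$ and $\kappa=1+1/\alpha_0$. For $\alpha_0=1$, mechanism V is within $8.4$ of optimal for every $n$, and it needs to know only the $\tau_i$.

\medskip\noindent\textbf{Exponential distribution.} If $t_i-\tau_i$ is exponential with rate $\lambda_i$, then
\[
\gamma_{F_i}(x)=\big(\lambda_ie^{\lambda_iy}E_1(\lambda_iy)\big)^{-1},\qquad y=\max(x,\tau_i),\qquad E_1(z)=\int_z^\infty\frac{e^{-r}}{r}\,dr.
\]
In both families, $\gamma_{F_i}(\tau_i)/\tau_i$ is the limiting ratio computed in \cite{GZ}. That limit uses only the bottom value of the virtual cost. The rest of the function matters when $n$ is finite.

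\subsection{The optimal limiting ratio}

In the limit studied in \cite{GZ}, V loses no constant factor, even when the machines differ.

\begin{theorem}\label{th:limit}
Fix finitely many distributions with finite means. Let $t_{\min}>0$ be the least point of their supports, and let $H$ be the least of their harmonic means $1/\E[1/t]$. Consider one task with independent costs, each drawn from one of these distributions, where the number of machines with each distribution tends to infinity. Then $r_{\rm average}(V)\to H/t_{\min}$, and every sequence of truthful mechanisms $M_n$ satisfies $\liminf r_{\rm average}(M_n)\ge H/t_{\min}$.
\end{theorem}
\begin{proof}
Take a distribution $F$ that attains $H$. Each of its machines has $X_i\le t_{\min}$, and hence $\gamma_F(X_i)=H$, with a fixed positive probability. By \eqref{eq:identity}, $\E[\gamma_F(X_i)]=\E[t_i]<\infty$. Dominated convergence gives $\limsup\E[\Gamma]\le H$, and $r_{\rm average}(V)\le\E[\Gamma]/t_{\min}$.

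For the lower bound, fix $z>t_{\min}$ and let $A_i$ be the event $\min_{k\ne i}t_k\le z$. With probability $1-o(1)$, two machines have cost at most $z$, and then every $A_i$ holds. Chebyshev's inequality, applied given $\bt_{-i}$, yields
\[
1-o(1)\le\sum_i\E[U_it_i^{-1}\one_{A_i}]\le\frac1H\sum_i\E[U_i\one_{A_i}]\le\frac zH\,r_{\rm average}(M_n).
\]
The last step uses $SC_{OPT}\le z$ on $A_i$. Let $z\downarrow t_{\min}$.
\end{proof}

\subsection{Bayesian truthfulness}

A mechanism is \emph{Bayesian truthful} if honesty minimizes each machine's cost in expectation over the others' honest reports.

\begin{theorem}\label{th:bic}
For every $n\ge2$ there is an i.i.d.\ single-task distribution $D$ on which a Bayesian truthful mechanism has expected social cost $n$, while $\SB(D)\ge n^2/13$.
\end{theorem}
\begin{proof}
Take the Pareto distribution with $\tau=1$ and $\alpha=1/(n-1)$, and give the task to the lowest report. A report $\tilde t$ wins with probability $\min(1,1/\tilde t)$. A machine with cost $t\ge1$ thus expects to incur $\max(t,\tilde t)\min(1,1/\tilde t)\ge1$, with equality if it is honest. So the rule is Bayesian truthful and costs $n$.

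Here $\gamma_F(x)=n\max(x,1)$, and $\Pr[X_i>x]=(1-1/n)x^{-\alpha}$ for $x\ge1$. Hence
\[
\E[\Gamma]=n\big(1+(n-1)(1-1/n)^n\big)\ge n^2/4 .
\]
Theorem~\ref{th:main} finishes the proof.
\end{proof}

The order of this gap is the largest possible, since K has worst-case ratio $\frac{n+1}2$.

\section{Multiple Tasks}

From now on all costs are independent, with $t_i^j\sim F_i^j$. By Theorem~\ref{th:main}, running V on each task is within $3.15$ of any mechanism that runs a truthful rule separately on each task. We can also compare it with an unrestricted truthful mechanism. Fix the costs of all tasks but one and apply Lemma~\ref{lem:lower} with $W_i=U_i$. This shows that
\begin{equation}\label{eq:onetask}
\text{the expected cost of V on any one task is at most }3.15\,\SB(D).
\end{equation}
The resulting factor is $3.15m$.

A linear loss is unavoidable if tasks are treated separately. Let each cost be $1$ with probability $1/m$ and $m$ otherwise, so that $\E[1/t]\le2/m$. A truthful rule for one task satisfies $1=\sum_i\E[U_i/t_i]\le\frac2m\sum_i\E[U_i]$, so separate rules cost at least $m^2/2$ in total. On the other hand, as $n\to\infty$, with probability tending to one every task has at least $n/(3m)$ machines whose cost is $1$ on that task alone. The LP mechanism of \cite{GKK} then costs at most $3m$, and it never costs more than $m^2$. Thus $\SB(D)\le4m$ for large $n$.

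We therefore let a machine spend one budget across many tasks. A vector $B\in[0,\infty)^n$ \emph{covers} a set of tasks if they can be fully allocated with load at most $B_i$ on each machine $i$. We write $|B|=\sum_iB_i$.

\medskip\noindent\textbf{Mechanism R} (rising budgets). Fix positive vectors $B^0,B^1,\dots$ that increase strictly to infinity in every coordinate. Let $B(\theta)$, $\theta\ge0$, be the piecewise linear path through $0,B^0,B^1,\dots$. Find the least $\theta=\theta(\tilde\bt)$ for which $B(\theta)$ covers all tasks at the reported costs. Output the lexicographically first allocation that respects these budgets.

\begin{lemma}\label{lem:R}
Mechanism R is truthful. If $B^k$ covers all tasks at $\bt$, then $SC_R(\bt)\le|B^k|$.
\end{lemma}
\begin{proof}
Every load equals its budget. Otherwise, moving a small fraction of every task to a machine with slack would create slack on all machines, and $\theta$ could be lowered. So $SC_R(\bt)=|B(\theta(\bt))|$, which gives the cost bound.

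Suppose machine $i$ deviates from $\bt$ to $\tilde\bt$ and incurs less than $B_i(\theta(\bt))$. It incurs at least its declared load $B_i(\theta(\tilde\bt))$, so $\theta(\tilde\bt)<\theta(\bt)$. It also incurs at least its load at the true costs. Evaluated at $\bt$, the new allocation therefore leaves every machine strictly below $B(\theta(\bt))$. This contradicts the minimality of $\theta(\bt)$.
\end{proof}

Say that tasks $j$ and $j'$ have the same \emph{type} if $F_i^j=F_i^{j'}$ for every $i$. Different machines may still have unrelated distributions. The proofs of the next two results are in the Appendix.

\begin{theorem}\label{th:many}
Let all costs be independent, and let the task types have $m_1,\dots,m_q$ members. Run V on each type with one member and R, with suitable budgets depending on $D$, on each other type. This mechanism is truthful and has expected social cost
\[
O\Big(\sum_{k=1}^q\log^2(2m_k)\Big)\,\SB(D),
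\]
where the implied constant is absolute. In particular, if $m\ge2$ and $t_i^j\sim F_i$ for all $j$, the factor is $O(\log^2m)$.
\end{theorem}

\begin{corollary}\label{cor:sizes}
Let all costs be independent, let $m\ge2$, and suppose that $t_i^j/\sigma_j\sim F_i$ for known sizes $\sigma_j>0$. Then the tasks can be partitioned so that running V or R on each part is truthful and has expected social cost $O(\log^3m)\,\SB(D)$.
\end{corollary}

\section{Conclusion and Future Work}

For one task and independent costs, the best truthful cost is, within a factor $3.15$, the expected minimum of the machines' virtual costs. The mechanism behind this formula is K with one nondecreasing function applied to each noisy report, and its guarantee survives bounded correlation. For many tasks with machine-specific distributions, rising budgets reduce the loss from linear to polylogarithmic in $m$.

Several questions remain. We do not know the tight constant in Theorem~\ref{th:main}, or whether the logarithms in Theorem~\ref{th:many} are needed. We have not studied the running time of computing the budgets. For many tasks with unrelated distributions, a simple mechanism with a polylogarithmic guarantee is still missing. Finally, our results cover makespan only for a single task, where it equals social cost.

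\section*{Appendix}

\noindent\textbf{A: Proof of Theorem~\ref{th:many}}

\medskip
Costs add over types, so truthfulness follows from Lemmas~\ref{lem:V} and~\ref{lem:R}. We may assume $\SB(D)<\infty$. Put $C=2\,\SB(D)>0$, and fix a truthful mechanism $M$ for the whole instance with loads $U_i$ and $\cost_D(M)\le C$.

Types with one member are handled by \eqref{eq:onetask}. Fix any other type, and in this part let $m\ge2$ denote its number of tasks. We construct budgets for which R has expected cost $O(C\log^2m)$ on this type. The plan is to allocate all but about one task's worth of work in $\log m$ rounds, and to treat the remainder with the single-task theorem.

The cost vector $y=(y_1,\dots,y_n)$ of each task of this type has law $F=F_1\times\dots\times F_n$. A \emph{product weight} is a function $\phi(y)=\prod_i\phi_i(y_i)$ with measurable factors taking values in $(0,1]$. It will describe the fraction of a task that is still unallocated. The law $F^\phi$ with density $\phi/\E[\phi]$ relative to $F$ is again a product law. For $a>0$, define the nonincreasing function $w_a(z)=z^{-1}\one\{z<1/a\}$.

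First, we record everything that we need from $M$.

\begin{lemma}\label{lem:mark}
Let $\phi$ be a product weight whose mean $\rho$ satisfies $m\rho\ge1/2$.
\begin{enumerate}
\item[(a)] If $0<a\le m\rho/(2C)$, then $h:=\max_i\E_{F^\phi}[w_a(y_i)]\ge1/(6C)$.
\item[(b)] Mechanism V for the distribution $F^\phi$ satisfies $\cost_{F^\phi}(V)\le9C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Mark each task $j$ of the type independently with probability $\phi(\bt^j)$, and let $J$ be the marked set. Then $|J|\sim\mathrm{Bin}(m,\rho)$. Condition on $J$ and on the costs of all unmarked tasks, including those of other types. The marked cost vectors are then independent with law $F^\phi$.

(a) We may assume $h<\infty$. Since $1/z\le a+w_a(z)$,
\[
|J|=\sum_i\sum_{j\in J}p_i^j\le\sum_iU_i\cdot\Big(a+\sum_{j\in J}w_a(t_i^j)\Big).
\]
Apply \eqref{eq:mono} and Harris's inequality to the $i$th term, conditioning also on $\bt_{-i}$. Averaging gives $|J|\le(a+|J|h)\,\E[SC_M\mid J]$. With $N'\sim\mathrm{Bin}(m-1,\rho)$, Jensen's inequality yields
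\[
C\ge\E\left[\frac{|J|}{a+|J|h}\right]=m\rho\,\E\left[\frac1{a+(1+N')h}\right]\ge\frac{m\rho}{a+(1+m\rho)h}.
\]
Hence $h\ge\frac{m\rho}{2C(1+m\rho)}\ge\frac1{6C}$.

(b) If $J\ne\emptyset$, condition on the costs of all tasks except the first marked one. Lemma~\ref{lem:lower} with $W_i=U_i$ gives $\E[SC_M\mid J]\ge\cost_{F^\phi}(V)/3.15$. Since $\Pr[J\ne\emptyset]\ge1-e^{-1/2}>0.39$, the claim follows.
\end{proof}

Second, we construct a partial allocation for one task. Put $L=\lceil\log_2m\rceil$.

\begin{lemma}\label{lem:plan}
There are a product weight $\phi$ of mean $2^{-L}$, a vector $b\ge0$ and functions $x_i(y)\ge0$ such that
\[
\sum_ix_i(y)=1-\phi(y),\qquad y_ix_i(y)\le b_i,\qquad|b|\le6CL,\qquad m\sum_i\E[y_ix_i(y)]\le2CL .
\]
\end{lemma}
\begin{proof}
Start with $\phi=1$, $b=0$ and $x=0$. We perform $L$ rounds, each of which halves the mean $\rho$ of $\phi$. At the start of every round $m\rho>1$. Put $a=m\rho/(4C)$, and for $u\in[0,\infty)^n$ define
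\[
\phi_u(y)=\phi(y)e^{-\sum_iu_iw_a(y_i)},\qquad\Lambda_i(u_i)=-\ln\E_{F^\phi}\big[e^{-u_iw_a(y_i)}\big],\qquad\Lambda(u)=\sum_i\Lambda_i(u_i).
\]
Then $\phi_u$ is a product weight of mean $\rho e^{-\Lambda(u)}$. Each $\Lambda_i$ is continuous and concave with $\Lambda_i(0)=0$. Its right derivative at $u_i$ is $\E_{F^{\phi_u}}[w_a(y_i)]$, possibly infinite at $u_i=0$.

Let $u$ maximize $\Lambda$ subject to $|u|\le6C$. We claim that $\Lambda(u)\ge\ln2$. Let $e_i$ be the $i$th unit vector. For $0<\varepsilon<1$, optimality and concavity give
\[
\Lambda(u)\ge\Lambda\big((1-\varepsilon)u+6C\varepsilon e_i\big)\ge(1-\varepsilon)\Lambda(u)+\Lambda_i(u_i+6C\varepsilon)-\Lambda_i(u_i).
\]
Letting $\varepsilon\downarrow0$ shows that $\E_{F^{\phi_u}}[w_a(y_i)]\le\Lambda(u)/(6C)$ for every $i$. If $\Lambda(u)<\ln2$, then $\phi_u$ has mean above $\rho/2$. Lemma~\ref{lem:mark}(a) then applies to $\phi_u$ and gives a contradiction. This proves the claim.

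Scale $u$ down so that $\Lambda(u)=\ln2$. Allocate the fraction $\phi(y)-\phi_u(y)$ of the task in proportion to the numbers $u_iw_a(y_i)$, and add these shares to $x(y)$. Since $1-e^{-s}\le s$, machine $i$ receives at most $u_iw_a(y_i)$, so its load grows by at most $u_i$. Only machines with $y_i<1/a$ receive anything, and the expected fraction allocated is $\rho/2$. So $m$ times the expected added load is at most $m\rho/(2a)=2C$. To end the round, replace $\phi$ by $\phi_u$ and $b$ by $b+u$.
\end{proof}

Fix $\phi$, $b$ and $x$ from Lemma~\ref{lem:plan}, and note that $1/2<m\,\E[\phi]\le1$. Call task $j$ \emph{easy} if $\phi(\bt^j)\le1/2$, and \emph{hard} otherwise. Next, we cover the easy tasks.

\begin{lemma}\label{lem:easy}
There are a fixed vector $A\ge0$ with $|A|=O(C\log^2m)$ and a random variable $Y\in\{1,m\}$ with $\E[Y]\le2$, such that $YA$ covers the easy tasks.
\end{lemma}
\begin{proof}
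Put $\mu_i=m\,\E[y_ix_i(y)]$, $\Delta_i=2\mu_i+b_i\ln(4m^2)$ and $A=4(\Delta+b)$. Lemma~\ref{lem:plan} gives the bound on $|A|$.

Tentatively give machine $i$ the share $x_i(\bt^j)$ of each task $j$. Let $S_i^j$ be its tentative load from the tasks other than $j$. This is a sum of independent variables in $[0,b_i]$ with total mean at most $\mu_i$. If $b_i>0$, the inequality $e^s\le1+2s$ on $[0,1]$ gives $\E[e^{S_i^j/b_i}]\le e^{2\mu_i/b_i}$. Hence
\[
\Pr[S_i^j>\Delta_i]\le1/(4m^2),
\]
which also holds if $b_i=0$.

Cancel machine $i$'s share of task $j$ whenever $S_i^j>\Delta_i$. A machine that keeps any share has load at most $\Delta_i+b_i$. Since $S_i^j$ is independent of $\bt^j$, the expected cancelled fraction of task $j$ is at most $1/(4m^2)$. By Markov's inequality and a union bound, with probability at least $1-1/m$ no task loses more than $1/4$.

In that event, each easy task remains allocated to extent at least $1/4$. Scaling up its shares shows that $A$ covers the easy tasks, and we set $Y=1$. Otherwise we set $Y=m$. Scaling up the tentative shares shows that $2mb\le mA$ always covers the easy tasks.
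\end{proof}

The hard tasks are few, but their costs may be heavy-tailed. We cover them with budgets read off from V.

\begin{lemma}\label{lem:hard}
There are fixed vectors $0\le s^0\le s^1\le\cdots$ with $|s^k|\le9C\,2^k$ such that
\[
\nu(y):=\min\Big\{k\ge0:\sum_is_i^k/y_i\ge1/2\Big\}\qquad\text{satisfies}\qquad\E_{F^\phi}[2^{\nu(y)}]\le5 .
\]
\end{lemma}
\begin{proof}
Run mechanism V for $F^\phi$ on $y\sim F^\phi$. Let $\omega$ be the winning key, and put
\[
\xi_i=\sup\{x>0:(g_i(x),x,i)\le\omega\}.
\]
The winner has $\xi_i=X_i\le c_i$, and every other machine has $\xi_i=c_i\le X_i$. Thus $\xi_i\le\min(y_i,c_i)$ for all $i$. Lemmas~\ref{lem:V} and~\ref{lem:mark}(b) give $\E[|\xi|]\le9C$.

The vector $\xi$ is a nondecreasing function of $\omega$, so its possible values form a chain. Let $s^k$ be the coordinatewise supremum of those values with $|\xi|\le9C2^k$, or zero if there are none. Because they form a chain, $|s^k|\le9C2^k$.

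If $|\xi|\le9C2^k$, then the winner has $X_i\le s_i^k$. If $\nu(y)>k$, then given $y$, the probability that some machine has $X_i\le s_i^k$ is at most $\sum_is_i^k/y_i<1/2$. Therefore $\Pr[\nu>k]\le2\Pr[|\xi|>9C2^k]$. Using $\sum_{k\ge0:\,2^k<z}2^k\le2z$, we conclude that
\[
\E[2^\nu]=1+\sum_{k\ge0}2^k\Pr[\nu>k]\le1+\frac{4\,\E[|\xi|]}{9C}\le5 .\qedhere
\]
\end{proof}

Finally, we assemble the budgets. Let $N$ be the number of hard tasks, and let $\nu^*$ be the largest $\nu(\bt^j)$ among them, or $0$ if $N=0$. The vector $2s^{\nu^*}$ covers any one hard task, so $2Ns^{\nu^*}$ covers them all. Since $\one\{j\text{ hard}\}\le2\phi(\bt^j)$,
\[
\Pr[j\text{ hard}]\le\frac2m,\qquad\E\big[2^{\nu(\bt^j)}\one\{j\text{ hard}\}\big]\le\frac{10}m .
\]
Independence across tasks now gives
\[
\E[N2^{\nu^*}]\le\sum_j\E\Big[2^{\nu(\bt^j)}\one\{j\text{ hard}\}\Big(1+\sum_{j'\ne j}\one\{j'\text{ hard}\}\Big)\Big]\le30 .
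\]
Run R with
\[
B_i^k=2^k\Big(A_i+\frac Cn\Big)+2\sum_{l=0}^{\min(k,L)}2^l\,s_i^{k-l}.
\]
These vectors are positive and increase strictly to infinity in every coordinate. They satisfy
\[
|B^k|\le2^k\big(|A|+C+18C(L+1)\big).
\]

Let $k^*$ be the least $k\ge0$ with $2^k\ge Y+2N2^{\nu^*}$. The first term of $B^{k^*}$ is at least $YA$, so it covers the easy tasks. If $N\ge1$, then $l=\lceil\log_2N\rceil$ satisfies $l\le L$ and $k^*-l\ge\nu^*$. The second term is then at least $2Ns^{\nu^*}$, so it covers the hard tasks.

Thus $B^{k^*}$ covers the whole type, and $\E[2^{k^*}]\le2(2+60)=124$. By Lemma~\ref{lem:R}, the expected cost of R on this type is at most
\[
124\big(|A|+C+18C(L+1)\big)=O(C\log^2m).
\]
Summing over the types proves the theorem.\qed

\bigskip\noindent\textbf{B: Proof of Corollary~\ref{cor:sizes}}

\medskip
Let $\sigma_{\max}$ be the largest size. Run V separately on each task with $\sigma_j\le\sigma_{\max}/m$. The expected cost of V on task $j$ is proportional to $\sigma_j$. So these tasks together cost no more than V does on the largest task, which is at most $3.15\,\SB(D)$ by \eqref{eq:onetask}.

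Split the other tasks into at most $\lceil\log_2m\rceil$ groups, each with sizes in an interval $(\sigma,2\sigma]$. Use V on any group with one task. In a larger group, the rescaled costs $\hat t_i^j=\sigma t_i^j/\sigma_j$ form a single type and satisfy $\hat\bt\le\bt\le2\hat\bt$.

Part A used $M$ only in Lemma~\ref{lem:mark}. That lemma needs only that $\sum_i\E[U_i]\le C$, that $U_i$ is nondecreasing in machine $i$'s costs, and that $U_i$ is at least machine $i$'s load on the group. All three remain true for $\hat\bt$. So Part A supplies budgets $B^k$ and an index $k^*$ such that $B^{k^*}$ covers the group at $\hat\bt$ and $\E[|B^{k^*}|]=O(\log^2m)\,\SB(D)$.

Then $2B^{k^*}$ covers the group at $\bt$. Run R on the group with the budgets $2B^k$, apply Lemma~\ref{lem:R}, and sum over the groups.\qed

\end{document}
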